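\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\MDPs}{\mathcal{M}}
\newcommand{\Reg}{\mathcal{L}}
\newcommand{\eps}{\epsilon}
\newcommand{\vol}{\operatorname{vol}}

\title{Near-Bayes-optimal reinforcement learning through a bounded
number of stationary policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A Bayes-optimal policy may react to every change of its belief, while
many practical methods follow a stationary policy and replan only
occasionally. We show that almost nothing need be lost by doing so. For
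any prior on $M$ Markov decision processes, a policy that switches
between stationary policies $\tilde O(M^2/\eps^2)$ times is within
$\eps$ of the normalised Bayes-optimal utility. This number does not
depend on the states, the actions or the horizon, and the dynamics are
arbitrary. The policy also attains $1+\eps$ times the optimal Bayesian
regret, up to an additive term that enters the number of switches only
logarithmically. Allowing a factor logarithmic in the horizon reduces
$M^2$ to $M$, and we prove that $\Omega(M/\eps)$ switches can be
necessary. We extend the result to arbitrary priors with a
low-dimensional sufficient statistic, and deduce that the Bayes-optimal
utility can be approximated in polynomial space even for exponentially
long horizons.
\end{abstract}

\section{Setting}

An agent acts in an unknown Markov decision process (MDP) $\mu$ from a
family $\MDPs$. All members of the family share finite sets of states
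$\CS$, actions $\CA$ and outcomes $\CO$. Taking action $a$ in state $s$
earns a mean reward $r_\mu(s,a)\in[0,1]$ and produces outcome $o$ with
probability $P_\mu(e)$, where $e=(s,a,o)$ is called a {\em transition}.
The outcome determines the next state $s(o)$ and includes anything else
that the agent observes, such as a realised reward. For a discount factor
$\gamma\in[0,1)$, the utility and the effective horizon are
\[
 U=(1-\gamma)\sum_{t\ge0}\gamma^t r_\mu(s_t,a_t)\in[0,1],
 \qquad H=\frac1{1-\gamma}.
\]
A policy $\pi$ may randomise and may depend on the whole history. Its
value in $\mu$ is $V^\pi_\mu(s)=\E_{\mu,\pi}(U\mid s_0=s)$, and its
{\em regret} is $\Reg^\pi_\mu(s)=V^*_\mu(s)-V^\pi_\mu(s)$, where
$V^*_\mu=\sup_\pi V^\pi_\mu$. By a {\em stationary} policy we always mean
a deterministic map from $\CS$ to $\CA$. The notation $\tilde O$ hides
powers of logarithms of the quantities displayed inside it.

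\subsection{Bayes-optimal and switching policies}

Given a belief $\xi$ on $\MDPs$, a Bayes-optimal policy maximises
$\int V^\pi_\mu(s)\,d\xi(\mu)$ over all policies~\cite{duff}. We denote
the maximum by $V_\infty(s,\xi)$, and the corresponding Bayesian regret by
$\Reg_\infty(s,\xi)$.

\begin{definition}[Switching policy]
A $K$-switch policy follows some stationary policy at each step, and
replaces it at most $K$ times on every run. The times of the switches and
the new policies may depend on the history and on internal randomness.
Optimising over $K$-switch policies $\pi$, we set
\[
 V_K(s,\xi)=\sup_\pi\int V^\pi_\mu(s)\,d\xi(\mu),\qquad
 \Reg_K(s,\xi)=\inf_\pi\int \Reg^\pi_\mu(s)\,d\xi(\mu).
\]
\end{definition}

Thus $V_0\le V_1\le\dots\le V_\infty$ is a hierarchy of lower bounds on the
Bayes-optimal utility. Moreover $\Reg_K=V^+-V_K$, where
$V^+(s,\xi)=\int V^*_\mu(s)\,d\xi(\mu)$. We ask how large $K$ must be for
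the lower bound to become tight.

\subsection{Related work and main contribution}

Dimitrakakis~\cite{dimitrakakis} proposed to bound the Bayes-optimal
utility by the value of a memoryless policy on a finite set of MDPs, and to
learn by recomputing that policy from time to time. The guarantee stated
there assumes that the belief never moves by more than $\eps$, and the
loss is then $H\eps$ in our normalisation. It does not say whether
replanning recovers the Bayes-optimal utility once the agent really
learns. Grover et al.~\cite{grover} search over sequences of sampled
policies, with guarantees under assumptions on how fast the belief changes.

Rare switching is well understood when the goal is a worst-case regret
{\em rate}~\cite{jaksch,bai,wang,qiao}. There the number of switches
grows with the size or the feature dimension of the MDP and with the
horizon, and the regret is not compared with the best possible for a given
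prior. For a finite prior, exact planning is PSPACE-hard~\cite{steimle}.
For parity objectives, Bordais and Raskin~\cite{bordais}, improving
on~\cite{chatterjee}, approximate the value in exponential space, and in
polynomial space if the transition probabilities are written in unary.

Our main result, Theorem~\ref{the:main}, is that for every belief on $M$
MDPs,
\[
 \Reg_K\le(1+\eps)\,\Reg_\infty+\zeta
 \qquad\text{with}\qquad
 K=O\Big(\frac{M^2}{\eps^2}\log^5\frac{M}{\eps\zeta}\Big).
\]
To our knowledge, no bound independent of the horizon was known even for
two MDPs. The MDPs need not be communicating or separated from each other,
so a single action may be irreversible, and information may arrive in
arbitrarily small pieces. Taking $\zeta=1/H$ makes the additive term worth
a single unit of unnormalised reward. Section~\ref{sec:complexity} derives
the polynomial space bound. Section~\ref{sec:application} treats infinite
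families and gives a guarantee for each MDP separately, and
Sec.~\ref{sec:lower} gives the lower bound.

The difficulty is that a belief which drifts by $\delta$ between switches
requires about $\delta^{-2}$ switches. A loss of order $\delta$, or even
$\delta^2$, in each interval therefore does not vanish in total. We show
that the loss per interval becomes {\em exponentially} small when the prior
is slightly perturbed at random. The perturbation commutes with Bayes'
rule, so its price is paid only once.

Smoothing the value function of piecewise constant controls is an idea of
Krylov~\cite{krylov} for controlled diffusions; see also~\cite{jakobsen}.
Those arguments use Taylor expansions in the whole state, whereas our
states have no geometry. We replace the expansion by a factor-two
approximation in an auxiliary MDP, which is then amplified
(Lemma~\ref{lem:exchange}). We also borrow the stability of Laplace noise
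under shifts, familiar from lazy online learning~\cite{kalai} and
differential privacy~\cite{dwork}, and barycentric
spanners~\cite{awerbuch}.

\section{MPBI: Multi-Phase Backwards Induction}

Let $\MDPs$ be finite, with $M=|\MDPs|$. We work with unnormalised beliefs
$v\in\Reals_+^{\MDPs}$, of total mass $|v|$, and extend $V_K$, $\Reg_K$ and
$V^+$ to them by homogeneity. Products of such vectors are coordinatewise,
so that Bayes' rule reads $v\mapsto vP(e)$. For two transition kernels,
let
\[
 h^2(P,P')(s,a)=\sum_o\Big(\sqrt{P(s,a,o)}-\sqrt{P'(s,a,o)}\Big)^2\le2 .
\]

We divide time into {\em phases}. A phase {\em monitors} a nonempty set
$I\subseteq\MDPs$ with a tolerance $\delta\in(0,1/4]$. Put
\[
 Q=\frac1{|I|}\sum_{j\in I}P_j,\qquad
 \chi=\sum_{j\in I}h^2(P_j,Q),\qquad
 y_j(e)=\sqrt{P_j(e)/Q(e)}-1\quad(j\in I).
\]
A transition is {\em large} if $Q(e)=0$ or $\|y(e)\|_2>\delta$, and
{\em small} otherwise. After the transition $e=(s,a,o)$, the phase ends
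with probability
\[
 p(e)=\begin{cases}
 1&\text{if $e$ is large},\\
 \min\{1,\chi(s,a)/\delta^2\}&\text{if $e$ is small}.
 \end{cases}
\]
So we replan after a surprise, and otherwise at a rate proportional to the
disagreement between the monitored MDPs. Let $\tau\in\{1,2,\dots,\infty\}$
be the number of transitions in the phase. For small $e$, let
$\ell_j(e)=\log(P_j(e)/Q(e))$. For $t<\tau$, let $\Delta_t\in\Reals^I$ be
the sum of $\ell$ over the first $t$ transitions.

\begin{lemma}\label{lem:phase}
\textup{(a)} Under the kernel $Q$, for every policy and integer $L\ge1$,
\[
 \Pr\big(\|\Delta_t\|_2>25L\delta\text{ for some }t<\tau\big)\le2^{-L}.
\]
\textup{(b)} In any MDP $\mu$, playing $a$ in $s$ ends the phase with
probability at most $14\delta^{-2}\sum_{j\in I}h^2(P_\mu,P_j)(s,a)$.
\end{lemma}

\begin{proof}
(a) Let $\tilde\ell(e)=\ell(e)$ if $e$ is small and $\chi(s,a)<\delta^2$,
and $\tilde\ell(e)=0$ otherwise. For $t<\tau$, the partial sums of
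$\tilde\ell$ equal $\Delta_t$. Given $(s,a)$, we have
$\E\|y\|_2^2=\chi$ and $\|\E y\|_1=\chi/2$. On small transitions
$|\ell_j-2y_j|\le2y_j^2$, and so $\|\ell\|_2\le3\|y\|_2\le3\delta$. When
$\chi<\delta^2$, it follows that
\[
 \|\E\tilde\ell\|_2\le2\|\E y\|_2+2\E\big(\|y\|_2;\,e\text{ large}\big)
 +2\E\|y\|_2^2\le5\chi/\delta,\qquad \E\|\tilde\ell\|_2^2\le9\chi .
\]
The phase ends at most once, so
$\E\sum_{t<\tau}\min\{\chi(s_t,a_t),\delta^2\}\le\delta^2$. Splitting the
partial sums into drift and martingale, and applying Doob's $L^2$
inequality, we get $\E\sup_{t<\tau}\|\Delta_t\|_2\le5\delta+6\delta$.
Hence the norm exceeds $22\delta$ during the phase with probability at most
$1/2$, and it is at most $25\delta$ when it first does so. The same bound
applies afresh from that time. Exceeding $25L\delta$ requires $L$ such
excursions in succession.

(b) Let $D=\sum_jh^2(P_\mu,P_j)$. Convexity gives
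$h^2(P_\mu,Q)\le D/|I|$, so $\chi\le4D$ by the triangle inequality for $h$.
Also
$P_\mu(\text{large})\le2Q(\text{large})+2h^2(P_\mu,Q)\le2\chi/\delta^2+2D$.
Adding $\chi/\delta^2$ for the small transitions proves the claim.
\qed
\end{proof}

Let $\CF$ be the class of continuous functions $F(s,v)$ that are positively
homogeneous in $v$ and satisfy $0\le F\le|v|$. The value of following $\pi$
for one phase and then receiving $F$ is
\[
 T_\pi F(s,v)=|v|\;\E_{\xi,\pi}\Big[(1-\gamma)\sum_{t<\tau}\gamma^t
 r_\mu(s_t,a_t)+\gamma^\tau F(s_\tau,\xi_\tau)\Big],
\]
where $\xi=v/|v|$ and $\xi_t$ is the posterior at time $t$. Let $TF$ be the
supremum of $T_\pi F$ over all policies, and $\bar TF$ its maximum over
stationary policies. We write $T^I$ and $\bar T^I$ when the monitored set
varies. These operators map $\CF$ to itself, being uniform limits of their
finite-horizon versions on $|v|\le 1$. They also preserve any inequality of
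the form $F\le F'+c|v|$ with $c\ge0$.

Algorithm~\ref{alg:mpbi} performs backwards induction over phases. There,
$v_I$ is $v$ with the coordinates outside $I$ set to zero, so that the
rewards of an MDP that is no longer monitored are written off. Since
$\bar T^IV_k\le V_{k+1}$ and $V_{k+1}$ is nondecreasing in $v$, the output
satisfies $W_K\le V_K$.

\begin{algorithm}[t]
\begin{algorithmic}[1]
\Procedure{MPBI}{$\MDPs,\gamma,\delta,K$}
\State $W_0=0$.
\For{$k=0,\dots,K-1$}
\State $W_{k+1}(s,v)=\max_{\emptyset\ne I\subseteq\MDPs}\bar T^IW_k(s,v_I)$.
\EndFor
\State \Return $W_K$, with the maximising sets and stationary policies.
\EndProcedure
\end{algorithmic}
\caption{MPBI: Backwards induction over phases}
\label{alg:mpbi}
\end{algorithm}

We now define the perturbation, which is used only in the analysis. Fix
$B\ge1$. We say that $I$ {\em spans} $\mu$ if there is a vector
$\phi(\mu)\in\Reals^I$ with $\|\phi(\mu)\|_1\le B$ such that
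\[
 P_\mu(e)=Q(e)\exp\langle\phi(\mu),\ell(e)\rangle
 \qquad\text{for every small }e.
\]
Every member of $I$ is spanned, by a unit vector. In the next two lemmas
all beliefs are supported on spanned MDPs. For $x\in\Reals^I$, let $v[x]$
have coordinates $v_\mu\exp\langle\phi(\mu),x\rangle$. The posterior at a
time $t<\tau$ is then proportional to $v[\Delta_t]$.

Given $\eps\in(0,1/2]$ and an integer $L\ge2$, choose parameters
\begin{equation}\label{eq:parameters}
 n\ge\min\{|I|,\,16(L+\log_2H)\},\qquad
 b=\frac{\eps}{28BL},\qquad
 \delta=\frac{b}{75L\sqrt n}.
\end{equation}
These ensure that $|v[x]|\le2|v|$ whenever $\|x\|_2\le28L\delta$. Let
$u\in\Reals^I$ have density $\rho(u)\propto\exp(-\|u\|_1/b)$, and let
$c_\mu=1/\E e^{\langle\phi(\mu),u\rangle}=\prod_j(1-b^2\phi_j(\mu)^2)$.
Define
\[
 GF(s,v)=\E F\big(s,(cv)[u]\big),\qquad N=G^L .
\]
Thus $NF(s,v)=\E F(s,Zv)$ for a positive random vector $Z$ with
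$\E Z_\mu=1$. Both operators map $\CF$ to itself and fix linear functions
of $v$. By homogeneity, $T_\pi F(s,v)$ is a linear function of $v$ plus a
sum of terms $F(s',vP(e_0)\cdots P(e_t))$, whose coefficients do not depend
on $v$. Coordinatewise multiplications commute, and therefore
\begin{equation}\label{eq:commute}
 T_\pi G=GT_\pi\quad\text{for every }\pi,\qquad\text{and so}\qquad
 \bar TGF\le G\bar TF .
\end{equation}

\begin{lemma}\label{lem:noise}
\textup{(a)} $\E Z_\mu^2\le1+\eps^2$, and
$\Reg_k\le(1+\eps)N\Reg_k+|I|4^{-L}|v|$ for every $k$.

\noindent\textup{(b)} If $A\in\CF$ and $\|x\|_2\le25L\delta$, then each of
$GA(s,v)$ and $GA(s,v[x])$ is at most $\sqrt2$ times the other, plus
$(1-\gamma)2^{-L}|v|$.
\end{lemma}

\begin{proof}
(a) We have
$\E Z_\mu^2\le\prod_j(1-4b^2\phi_j(\mu)^2)^{-L}\le e^{8Lb^2B^2}\le1+\eps^2$.
Since $\E e^{|u_j|/(2b)}=2$, a sum of $L$ independent copies of $u_j$
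exceeds $6Lb$ in absolute value with probability at most
$(2e^{-3})^L\le4^{-L}$. So, outside an event of probability $|I|4^{-L}$,
every $\mu$ satisfies $\log Z_\mu\ge-6BLb-2Lb^2B^2\ge-\eps/4$. As $\Reg_k$
is homogeneous, nondecreasing in $v$ and between $0$ and $|v|$, we obtain
$N\Reg_k\ge(1-\eps/4)(\Reg_k-|I|4^{-L}|v|)$.

(b) Write $GA(s,v[x])=\int\rho(u)A(s,(cv)[u+x])\,du$, and let
$X=\log(\rho(u)/\rho(u+x))$. The region $X\le\frac12\log2$ contributes at
most $\sqrt2\,GA(s,v)$. Note that $\|x\|_2\le b/(3\sqrt n)$. If
$n\ge|I|$, then $X\le\|x\|_1/b\le1/3<\frac12\log2$, and this region is the
whole space.

Otherwise $n\ge16(L+\log_2H)$. The variable $X$ is a sum of independent
terms. The $j$-th is bounded in absolute value by $z=|x_j|/b$, and has mean
$z-1+e^{-z}\le z^2/2$. Hence $\frac12\log2-\E X\ge1/3$, and Hoeffding's
inequality gives $\Pr(X>\frac12\log2)\le e^{-n/2}$. By $A\le|v|$,
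Cauchy--Schwarz and the second moment bound in (a), this event contributes
at most $2\sqrt2\,e^{-n/4}|v|\le(1-\gamma)2^{-L}|v|$. The reverse
inequality follows in the same way, using $-x$.
\qed
\end{proof}

The next lemma is the heart of the paper. It says that a stationary policy
which is told the perturbation before the phase is essentially as good as
an arbitrary policy which is told it afterwards.

\begin{lemma}\label{lem:exchange}
For every $F\in\CF$, we have
$\;TNF\le N\bar TF+11\cdot2^{-L}|v|$.
\end{lemma}

\begin{proof}
We first express the loss of a policy as a sum of nonnegative costs. With
$e=(s,a,o)$, define
\begin{multline*}
 A(s,a,v)=TF(s,v)-(1-\gamma)\sum_\mu v_\mu r_\mu(s,a)\\
 -\gamma\sum_o\Big[p(e)\,F\big(s(o),vP(e)\big)
 +(1-p(e))\,TF\big(s(o),vP(e)\big)\Big].
\end{multline*}
The Bellman equation for $TF$ gives $A\ge0$, so $A(\cdot,a,\cdot)\in\CF$.
After $t<\tau$ transitions, the unnormalised belief is
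$Q(e_0)\cdots Q(e_{t-1})\,v[\Delta_t]$. Telescoping and homogeneity
therefore give, for every policy $\pi$,
\[
 TF(s,v)-T_\pi F(s,v)
 =\E_{Q,\pi}\sum_{t<\tau}\gamma^tA(s_t,a_t,v[\Delta_t]).
\]
Applying $G$ and using \eqref{eq:commute}, we obtain
\begin{equation}\label{eq:cost}
 C_\pi(s,v):=(GTF-T_\pi GF)(s,v)
 =\E_{Q,\pi}\sum_{t<\tau}\gamma^t\,GA(s_t,a_t,v[\Delta_t]),
\end{equation}
and $0\le C_\pi\le|v|$.

Next, we find a stationary policy that minimises this cost up to a factor
of two. Fix $v$ with $|v|=1$. Consider the ordinary MDP with kernel $Q$,
discount $\gamma$, stopping probabilities $p(e)$ and costs $GA(s,a,v)$, in
which the belief is frozen at $v$. Let $f(s)$ be its minimal expected cost,
and let $\bar\pi$ be a stationary policy attaining it from every state.
Let $\eta$ be the first time $t<\tau$ with $\|\Delta_t\|_2>25L\delta$. By
Lemma~\ref{lem:phase}(a), such a time exists with probability at most
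$2^{-L}$. Until then, Lemma~\ref{lem:noise}(b) compares the frozen costs
with those in \eqref{eq:cost}, with additive errors whose discounted sum
is at most $2^{-L}$.

Following any policy $\pi$ until $\eta$, and $\bar\pi$ afterwards, shows
that
\[
 f(s)\le\sqrt2\,C_\pi(s,v)+2^{-L}+2^{-L}\max_{s'}f(s').
\]
Since $C_\pi\le1$ and $L\ge2$, this yields first $\max f\le3$, and then
$f(s)\le\sqrt2\,C_\pi(s,v)+4\cdot2^{-L}$. Conversely, the cost
\eqref{eq:cost} of $\bar\pi$ from time $\eta$ onwards is at most
$|v[\Delta_\eta]|\le2$, because $\|\Delta_\eta\|_2\le28L\delta$. Hence
\[
 C_{\bar\pi}(s,v)\le\sqrt2f(s)+3\cdot2^{-L}\le2C_\pi(s,v)+10\cdot2^{-L}.
\]
We substitute the definition of $C_\pi$, take the supremum over $\pi$ and
use $T_{\bar\pi}\le\bar T$. For all $F\in\CF$ and all $(s,v)$, this gives
\begin{equation}\label{eq:halving}
 TGF\le\tfrac12\,GTF+\tfrac12\,\bar TGF+5\cdot2^{-L}|v| .
\end{equation}

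Finally, we amplify. Let $Y_i=TG^iF-G^i\bar TF$. Applying
\eqref{eq:halving} to $G^iF$, and then \eqref{eq:commute}, we find
$Y_{i+1}\le\frac12GY_i+5\cdot2^{-L}|v|$. Since $Y_0\le|v|$ and $G$ fixes
$|v|$, it follows that $Y_L\le(1+10)2^{-L}|v|$.
\qed
\end{proof}

It remains to count phases. Fix a true MDP $\mu$ and a policy. Let
$\Lambda_j(t)$ be the likelihood ratio of an MDP $j$ to $\mu$ after $t$
transitions, and let $D_j(t)=\sum_{k<t}h^2(P_\mu,P_j)(s_k,a_k)$. Then
$\sqrt{\Lambda_j}\,e^{D_j/2}$ is a nonnegative supermartingale. By Ville's
inequality, with probability at least $1-2^{-L}$,
\begin{equation}\label{eq:ville}
 \Lambda_j(t)\le4^Le^{-D_j(t)}\qquad\text{for all }t.
\end{equation}
Similarly, suppose that $n_t$ counts events in the first $t$ steps, and
that the event at step $k$ has conditional probability $q_k$. Then
$2^{n_t}\exp(-\sum_{k<t}q_k)$ is a supermartingale. So, with probability at
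least $1-2^{-L}$,
\begin{equation}\label{eq:count}
 n_t\le2\sum_{k<t}q_k+L\qquad\text{for all }t.
\end{equation}

\begin{theorem}\label{the:main}
Let $\eps,\zeta\in(0,1/2]$ and $\lambda=\log(M/(\eps\zeta))$. There is
\[
 K=O\big(M\min\{M,\ \lambda+\log H\}\,\lambda^5\eps^{-2}\big),
\]
with an absolute implied constant, such that for every family of $M$ MDPs,
every belief $\xi$ and every state $s$,
\[
 \Reg_K(s,\xi)\le(1+\eps)\Reg_\infty(s,\xi)+\zeta .
\]
In particular, $V_\infty-V_K=\tilde O(M/\sqrt K)$, uniformly in the states,
actions, outcomes and discount factor.
\end{theorem}

\begin{proof}
Use \eqref{eq:parameters} with $B=1$ and $n=\min\{M,16(L+\log_2H)\}$ for
every monitored set. A single operator $N$, which multiplies the $M$
coordinates of $v$ by independent, identically distributed factors, then
serves all sets $I$, and it commutes with $v\mapsto v_I$. Define
$\hat W_k$ by the recursion of Alg.~\ref{alg:mpbi}, with $T^I$ in place of
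$\bar T^I$. Lemma~\ref{lem:exchange} and induction on $k$ give
\begin{equation}\label{eq:chain}
 \hat W_k\le NW_k+11k\,2^{-L}|v| .
\end{equation}

To bound $\hat W_K(s,\xi)$ from below, run a Bayes-optimal policy and choose
the monitored sets as follows. Start from $\MDPs$, and at the beginning of
every phase, including the first, discard for good each MDP whose
posterior probability is below $2^{-L}$. Then $\hat W_K(s,\xi)$ is at least
the expected utility collected in the first $K$ phases before the true MDP
is discarded. For each $\mu$, the probability that $\mu$ is both discarded
and true is at most $2^{-L}$. So discarding costs at most $M2^{-L}$.

Now fix a true MDP $\mu$ with $\xi(\mu)\ge2^{-L}$, and suppose that
\eqref{eq:ville} holds for all $j$. If $j$ is retained at the start of a
phase at time $t$, then
$2^{-L}\le\xi_t(j)/\xi_t(\mu)\le2^L\Lambda_j(t)$, and so
$D_j(t)\le4L\log2<3L$. Call step $t$ {\em regular} if $D_j(t)\le3L$ for all
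currently monitored $j$. A phase that ends on an irregular step is followed
by a discard, so there are at most $M$ such phases. By
Lemma~\ref{lem:phase}(b), the conditional probabilities of ending a phase,
summed over all regular steps, total at most
$\Gamma=14\delta^{-2}M(3L+2)$. Set
\[
 K=\lceil2\Gamma\rceil+L+M+1=O(MnL^5\eps^{-2}).
\]
By \eqref{eq:count}, the $K$-th phase ends with probability at most
$(M+1)2^{-L}$. Hence $V_\infty\le\hat W_K+(2M+1)2^{-L}|v|$. With
\eqref{eq:chain} and $\beta=14K2^{-L}$, this gives
\begin{equation}\label{eq:smoothed}
 V_\infty\le NW_K+\beta|v|\le NV_K+\beta|v| .
\end{equation}
As $V^+$ is linear, $NV^+=V^+$, and so
$N\Reg_K\le\Reg_\infty+\beta|v|$. Lemma~\ref{lem:noise}(a) now yields
$\Reg_K(s,\xi)\le(1+\eps)\Reg_\infty(s,\xi)+3\beta$. Since $n\le M$, some
$L=O(\lambda)$ makes $3\beta\le\zeta$. The last claim follows by taking
$\zeta=\eps$, as $\Reg_\infty\le1$.
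\qed
\end{proof}

For a typical belief, the perturbation has only a second-order price, and
the gap decays as $\tilde O(M^2/K)$.

\begin{corollary}\label{cor:typical}
For $K$ as in Theorem~\ref{the:main}, the average of
$V_\infty(s,\xi)-V_K(s,\xi)$ over a uniformly distributed belief $\xi$ is
at most $\eps^2+\zeta$.
\end{corollary}

\begin{proof}
Let $v$ have independent standard exponential coordinates. Then $v/|v|$ is
uniform and independent of $|v|$, and $\E|v|=M$. By \eqref{eq:smoothed}, it
suffices to show that $\E V_K(s,Zv)-\E V_K(s,v)\le M\eps^2$. Replace $v_\mu$
by $Z_\mu v_\mu$ one coordinate at a time. As a function of one coordinate
$x$, $V_K$ is convex with slopes in $[0,1]$. It is therefore a constant
plus a mixture, of total mass at most one, of functions $(x-t)_+$ with
$t\ge0$. The function $g(z)=\E(zv_\mu-t)_+=ze^{-t/z}$ satisfies
$g''(z)\le1/z$. Jensen's inequality for $z\log z-g(z)$ then gives
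$\E g(Z_\mu)-g(1)\le\E Z_\mu\log Z_\mu\le\E Z_\mu^2-1\le\eps^2$.
\qed
\end{proof}

\subsection{Computational complexity}\label{sec:complexity}

If $\gamma$ is written in binary, ordinary backwards induction has
exponentially many stages. MPBI has only polynomially many, and this
determines the complexity of approximation.

\begin{corollary}\label{cor:pspace}
Let finitely many MDPs, a belief and $\gamma<1$ be given by rational numbers
in binary, and let $1/\eps$ be given in unary. Then $V_\infty(s,\xi)$ can be
approximated within $\eps$ in polynomial space. The problem is PSPACE-hard
for some fixed $\eps>0$.
\end{corollary}

\begin{proof}
The function $W_K$ is a supremum of linear functions with coefficients in
$[0,1]$, and $\E|Z_\mu-1|\le\eps$. So \eqref{eq:smoothed}, with
$\zeta=\eps$, gives $W_K\le V_\infty\le W_K+2\eps|v|$ for a polynomially
bounded $K$. At a further cost of $O(\eps)$, we truncate time at
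$\lceil H\log(1/\eps)\rceil$ and round each $p(e)$ to polynomially many
bits. The comparisons of square roots needed for this take polynomial
space~\cite{canny}.

Every belief in the recursion is determined by the set of MDPs still
retained and by the transition counts. Thus each $W_k$ is a table of
exponential size. There are exponentially many pairs of a set $I$ and a
stationary policy $\pi$. For each, $T^I_\pi$ is an affine map on tables,
obtained by inverting a triangular matrix. Iterated products, matrix
inversion and maxima have uniform circuits of depth polylogarithmic in
their input size~\cite{cook}. The $K$ rounds, with the normalised values
rounded to within $\eps/K$ after each, therefore form a uniform circuit of
exponential size and polynomial depth. Such a circuit can be evaluated in
polynomial space~\cite{borodin}.

Hardness follows by a standard reduction in the style
of~\cite{papadimitriou}. Let a player and a fair coin alternately set the
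variables of a formula in conjunctive normal form. It is PSPACE-hard to
approximate the largest expected number of satisfied clauses within some
constant ratio~\cite{condon}. Take a uniform belief with one MDP per clause.
The state is the index of the next variable, the outcome reveals the value
assigned, and each MDP enters an absorbing state with reward one as soon as
its clause is satisfied. All other rewards are zero. For $\gamma$ close to
one, $V_\infty$ is close to the optimal expected fraction of satisfied
clauses, which is at least $1/2$.
\qed
\end{proof}

\subsection{Application to general priors and robust learning}
\label{sec:application}

Priors used in practice are usually continuous. We now show that $M$ can
be replaced by the dimension of a sufficient statistic, at a price
polylogarithmic in the horizon. Suppose that
\begin{equation}\label{eq:family}
 P_\mu(e)=g(e)\exp\langle\theta(\mu),\psi(e)\rangle,\qquad
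 \theta(\mu),\psi(e)\in\Reals^d,
\end{equation}
where $\|\psi(e)\|_2\le1$ and $\|\theta(\mu)\|_2\le R$ for some $R\ge1$.
The mean rewards remain arbitrary.

\begin{theorem}\label{the:general}
Let $\eps,\zeta\in(0,1/2]$. There is
$K=\eps^{-2}\operatorname{poly}\big(d,\log(RH/(\eps\zeta))\big)$ such that
$\Reg_K(s,\xi)\le(1+\eps)\Reg_\infty(s,\xi)+\zeta$ for every state and
every belief on a family of the form \eqref{eq:family}. The bound does not
otherwise depend on the states, actions or outcomes.
\end{theorem}

\begin{proof}
The values $V^\pi_\mu$ are uniformly continuous in $(P_\mu,r_\mu)$,
uniformly in $\pi$. Moving the belief to a fine finite net of $\MDPs$
changes all regrets arbitrarily little, so we may assume that $\MDPs$ is
finite. We group phases into stages, each of which halves the volume of the
set of plausible parameters.

Let $H_0=\lceil LH\rceil$, so that $\gamma^{H_0}\le2^{-L}$. Let $\CB_0$ be
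the ball of radius $1/H_0$ in $\Reals^d$. For nonempty
$\CC\subseteq\MDPs$, let $\CB(\CC)$ be the convex hull of $\CB_0$ and
$\theta(\CC)-\theta(\CC)$. Then
$\vol\CB_0\le\vol\CB(\CC)<2^{k^*}\vol\CB_0$, where
$k^*=\lfloor d\log_2(2RH_0)\rfloor+1$.

Given $\CC$, choose $I\subseteq\CC$ whose parameters form a simplex of
largest volume in the affine hull of $\theta(\CC)$. By Cramer's rule, each
point of $\theta(\CC)$ is an affine combination of its vertices, with
coefficients in $[-1,1]$. Hence $I$ spans all of $\CC$ with $B=d+1$. Use
\eqref{eq:parameters} with $n=d+1$ and with $\eps'=\eps/(2k^*)$ in place of
$\eps$. Put
\[
 \kappa=\frac1{4d},\quad
 \omega_0=\frac{d\log(9d)+L}{\kappa},\quad
 J=\big\lceil28\delta^{-2}(d+1)(\omega_0+2L)\big\rceil+L .
\]
A {\em stage} consists of $J$ phases monitoring $I$. Let $\sigma$ be its
length. If $\sigma<\infty$, let $x=\sum_{t<\sigma}\psi(e_t)$, and let
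$\omega$ be the difference between the largest and smallest values of
$\langle\theta(\mu),x\rangle$ over $\CC$. Let $\CC'$ consist of the MDPs in
$\CC$ that are within $2\kappa\omega$ of the largest value. The stage
{\em succeeds} if $\sigma\le H_0$ and $\omega\ge\omega_0$. We establish
two properties.

First, success implies $\vol\CB(\CC')\le\frac12\vol\CB(\CC)$. Indeed,
$|\langle\cdot,x\rangle|\le1\le2\kappa\omega$ on $\CB_0$. So the maximum of
$\langle\cdot,x\rangle$ on $\CB(\CC)$ is $\omega$, while $\CB(\CC')$ lies in
the part of $\CB(\CC)$ where $|\langle\cdot,x\rangle|\le2\kappa\omega$. By
Brunn's theorem, the central section of the symmetric body $\CB(\CC)$ is
the largest of those orthogonal to $x$. Comparing the slab with the double
cone over this section bounds the ratio of volumes by $2\kappa d=1/2$.

Second, for every true $\mu\in\CC$ and every policy,
\begin{equation}\label{eq:stage}
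 \Pr\big(\sigma\le H_0,\text{ and either }\omega<\omega_0
 \text{ or }\mu\notin\CC'\big)\le(d+3)2^{-L}.
\end{equation}
To see this, suppose that \eqref{eq:count} holds for the phase endings and
that \eqref{eq:ville} holds for all $j\in I$. By Lemma~\ref{lem:phase}(b)
and the choice of $J$, some $j\in I$ has $D_j(\sigma)\ge\omega_0+2L$. Then
$\Lambda_j(\sigma)\le e^{-\omega_0}$, so $\omega\ge\omega_0$. Next, take a
$\kappa$-net of $\theta(\CC)$ in the norm whose unit ball is $\CB(\CC)$,
with at most $(1+2/\kappa)^d\le(9d)^d$ points. By Ville's inequality,
outside an event of probability $2^{-L}$, no MDP in the net ever has a
log-likelihood ratio to $\mu$ above $\kappa\omega_0$. At time $\sigma$, no
MDP in $\CC$ then has one above
$\kappa\omega_0+\kappa\omega\le2\kappa\omega$. Thus $\mu\in\CC'$.

Let $\beta=(11J+2d+5)2^{-L}$. We show by induction on $k$ that, if
$\vol\CB(\CC)<2^k\vol\CB_0$ and $v$ is supported on $\CC$, then
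\begin{equation}\label{eq:induction}
 \Reg_{kJ}(s,v)\le(1+\eps')^k\big(\Reg_\infty(s,v)+k\beta|v|\big).
\end{equation}
The case $k=0$ is vacuous. For $k\ge1$, normalise $v$ to a belief $\xi$, and
let $F=V_{(k-1)J}$ and $\alpha=(1+\eps')^{k-1}$. As $F$ is convex,
$F\le NF$. Applying Lemma~\ref{lem:exchange} $J$ times gives
$T^JF\le NV_{kJ}+11J2^{-L}|v|$. We bound $T^JF$ from below by following a
Bayes-optimal policy for one stage. Subtracting from $V^+$, we get
\[
 N\Reg_{kJ}(s,\xi)\le\Reg_\infty(s,\xi)
 +\E\big[\gamma^\sigma(\Reg_{(k-1)J}-\Reg_\infty)(s_\sigma,\xi_\sigma)\big]
 +11J2^{-L}.
\]
On success, the induction hypothesis applies to the restriction of
$\xi_\sigma$ to $\CC'$. The difference of regrets inside the expectation
is then at most
\[
 (\alpha-1)\Reg_\infty(s_\sigma,\xi_\sigma)+\alpha(k-1)\beta
 +\xi_\sigma(\CC\setminus\CC').
\]
Otherwise it is at most one. Furthermore,
$\E\gamma^\sigma\Reg_\infty(s_\sigma,\xi_\sigma)\le\Reg_\infty(s,\xi)$,
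because the regret incurred before $\sigma$ is nonnegative. With
\eqref{eq:stage} and $\gamma^{H_0}\le2^{-L}$, we conclude that
\[
 N\Reg_{kJ}(s,\xi)\le\alpha\big(\Reg_\infty(s,\xi)+(k-1)\beta\big)
 +(11J+d+4)2^{-L}.
\]
Lemma~\ref{lem:noise}(a) now gives \eqref{eq:induction}.

Finally, take $\CC=\MDPs$ and $K=k^*J$, which is $\eps^{-2}$ times a
polynomial in $d$, $L$ and $k^*$. We have $(1+\eps')^{k^*}\le1+\eps$, and
some $L=O(\log(dRH/(\eps\zeta)))$ makes $2k^*\beta\le\zeta/2$.
\qed
\end{proof}

For example, suppose that each transition probability is either known or
equal to one of $d$ unknown numbers, as with tied Dirichlet
priors~\cite{poupart}. Mixing each kernel with the uniform one, with weight
$\zeta/H$, changes all values by at most $\zeta$. After this,
\eqref{eq:family} holds with $R=O(\sqrt d\log(|\CO|H/\zeta))$. The number
of switches is thus governed by the number of unknowns, for any prior on
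them.

Both theorems hold for all beliefs, and so they have a form that involves
no belief at all: any learning algorithm can be replaced by one that rarely
switches, with almost the same regret in {\em each} MDP.

\begin{corollary}\label{cor:robust}
Let $\MDPs$ and $K$ be as in Theorem~\ref{the:main} or
Theorem~\ref{the:general}. For every state $s$ and policy $\pi$, there is a
$K$-switch policy $\pi'$ such that
\[
 \Reg^{\pi'}_\mu(s)\le(1+\eps)\Reg^\pi_\mu(s)+2\zeta
 \qquad\text{for all }\mu\in\MDPs.
\]
\end{corollary}

\begin{proof}
Let $\MDPs$ be finite. Since $K$-switch policies can be mixed, the vectors
$(\Reg^{\pi'}_\mu(s)-(1+\eps)\Reg^\pi_\mu(s))_\mu$ form a bounded convex
set. For every belief, the infimum of their averages is at most $\zeta$. By
the minimax theorem, the infimum of their largest coordinates is also at
most $\zeta$. For infinite $\MDPs$, apply this to a sufficiently fine finite
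net.
\qed
\end{proof}

\section{A lower bound on the number of switches}\label{sec:lower}

The following forecasting problem shows that the number of switches must
grow at least linearly with both $M$ and $1/\eps$.

\begin{theorem}\label{the:lower}
There is an absolute constant $c_0>0$ with the following property. For
every even $M\ge2$ and every $K\ge1$, there are $M$ MDPs with $H=O(M+K)$ and
a state $s$ such that
\[
 V_\infty(s,\xi)-V_K(s,\xi)\ge c_0\min\{1,M/K\}
\]
for every belief $\xi$ whose masses all lie in $[1/(2M),2/M]$.
\end{theorem}

\begin{proof}
The MDPs are labelled $(i,+)$ and $(i,-)$, for $i\le M/2$. The process
passes through $M/2$ blocks of $m=\lceil16K/M\rceil$ rounds each. Let
$w=1/(4\sqrt m)$. A round has two steps. The first emits a signal
$x\in\{-1,1\}$, which the agent observes but the next state does not
record. In MDP $(i,\pm)$, the signal has probability $(1\pm wx)/2$ during
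block $i$, and is uniform in the other blocks. In the second step, the
agent chooses a forecast $q$ from a fine finite grid in $[0,1]$. During
block $i$ only, the process is then absorbed with probability $1/(2m)$.
Given absorption, it enters a winning state with probability $1-(1-q)^2$ in
$(i,+)$ and $1-q^2$ in $(i,-)$, and a losing state otherwise. It also
enters the losing state after the last round. The reward is one in the
winning state and zero elsewhere. We take $H=2Mm$, so that
$\gamma^{Mm}\ge1/2$.

Forecasts affect neither the signals nor the time of absorption. Consider
a sequence of signals ending in round $t$ of block $i$. Let $v_+$ and $v_-$
be the joint probabilities of this history with $(i,+)$ and with $(i,-)$.
The ideal forecast is $q^*=v_+/(v_++v_-)$, and choosing $q$ instead loses
utility at least
\begin{equation}\label{eq:forecast}
 \frac1{4m}(v_++v_-)(q-q^*)^2 .
\end{equation}
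These losses add up over histories. The products $\prod(1+wx)$ and
$\prod(1-wx)$, taken over the signals of the block so far, multiply to
$(1-w^2)^t\ge15/16$, so their sum is at least one. The chance of surviving
the earlier rounds is at least $1/2$. Hence $v_++v_-$ is at least $1/(4M)$
times the probability of the sequence under uniform signals.

It suffices to consider a deterministic $K$-switch policy. Feed it uniform
signals, with no absorption. Given the earlier signals, call a round
{\em idle} if neither value of its signal causes a switch just before the
forecast. The expected number of rounds that are not idle is at most $2K$.
Call a round {\em balanced} if the earlier signals in its block sum to at
most $2\sqrt m$ in absolute value. By Chebyshev's inequality, each round is
balanced with probability at least $3/4$. There are $Mm/2\ge8K$ rounds, so
in expectation at least $Mm/4$ of them are both idle and balanced.

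In such a round, the log-odds of $q^*$ are bounded by an absolute constant,
and they differ by at least $4w$ between the two values of the signal. The
two ideal forecasts thus differ by $\Omega(w)$, whereas the policy makes
the same forecast for both. Summing \eqref{eq:forecast} gives a total loss
of $\Omega(w^2)=\Omega(\min\{1,M/K\})$. If the grid is fine enough, the
Bayes-optimal policy loses less than half of this.
\qed
\end{proof}

\section{Discussion}

We have shown that the amount of replanning needed for near-Bayes-optimal
behaviour is controlled by the number of hypotheses, however large the MDPs
are and however long the horizon is. A bounded number of stationary phases
thus gives a tight lower bound on the Bayes-optimal utility, with no
assumption that the belief stays near the prior. The result limits how
often the history is consulted. It does not limit the memory needed to
maintain the belief.

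By Theorem~\ref{the:lower}, the linear dependence on $M$ in
Theorem~\ref{the:main} is optimal up to logarithmic factors that include
$\log H$. For fixed $M$, the rate $1/K$ of Corollary~\ref{cor:typical} is
also optimal up to logarithms. For the worst belief and unbounded horizons,
the number of switches needed for additive error $\eps$ lies between
$\Omega(M/\eps)$ and $\tilde O(M^2/\eps^2)$, and we leave its exact order
open.

MPBI is not a polynomial-time algorithm, and by Corollary~\ref{cor:pspace}
none exists for general $M$ unless P${}={}$PSPACE. It also differs from the
replanning scheme of~\cite{dimitrakakis} in that each stationary policy is
chosen with the later phases in view, which is how exploration acquires a
value. It would be useful to know for which families these few choices can
be made efficiently.

\begin{thebibliography}{99}

\bibitem{awerbuch} Awerbuch, B., Kleinberg, R.: Online linear optimization
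and adaptive routing. J. Comput. Syst. Sci. 74(1) (2008)

\bibitem{bai} Bai, Y., Xie, T., Jiang, N., Wang, Y.-X.: Provably efficient
Q-learning with low switching cost. NeurIPS (2019). arXiv:1905.12849

\bibitem{bordais} Bordais, B., Raskin, J.-F.: Multi-environment MDPs with
prior and universal semantics. arXiv:2602.10938 (2026)

\bibitem{borodin} Borodin, A.: On relating time and space to size and
depth. SIAM J. Comput. 6(4) (1977)

\bibitem{canny} Canny, J.: Some algebraic and geometric computations in
PSPACE. STOC (1988)

\bibitem{chatterjee} Chatterjee, K., Doyen, L., Raskin, J.-F., Sankur, O.:
The value problem for multiple-environment MDPs with parity objective.
arXiv:2504.15960 (2025)

\bibitem{condon} Condon, A., Feigenbaum, J., Lund, C., Shor, P.: Random
debaters and the hardness of approximating stochastic functions. SIAM J.
Comput. 26(2) (1997)

\bibitem{cook} Cook, S.A.: A taxonomy of problems with fast parallel
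algorithms. Information and Control 64 (1985)

\bibitem{dimitrakakis} Dimitrakakis, C.: Robust Bayesian reinforcement
learning through tight lower bounds. EWRL (2011). arXiv:1106.3651

\bibitem{duff} Duff, M.O.: Optimal learning: computational procedures for
Bayes-adaptive Markov decision processes. PhD thesis, University of
Massachusetts Amherst (2002)

\bibitem{dwork} Dwork, C., Rothblum, G.N., Vadhan, S.: Boosting and
differential privacy. FOCS (2010)

\bibitem{grover} Grover, D., Basu, D., Dimitrakakis, C.: Bayesian
reinforcement learning via deep, sparse sampling. AISTATS (2020).
arXiv:1902.02661

\bibitem{jakobsen} Jakobsen, E.R., Picarelli, A., Reisinger, C.: Improved
order 1/4 convergence for piecewise constant policy approximation of
stochastic control problems. arXiv:1901.01193 (2019)

\bibitem{jaksch} Jaksch, T., Ortner, R., Auer, P.: Near-optimal regret
bounds for reinforcement learning. J. Mach. Learn. Res. 11 (2010)

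\bibitem{kalai} Kalai, A., Vempala, S.: Efficient algorithms for online
decision problems. J. Comput. Syst. Sci. 71(3) (2005)

\bibitem{krylov} Krylov, N.V.: Approximating value functions for controlled
degenerate diffusion processes by using piece-wise constant policies.
Electron. J. Probab. 4(2) (1999)

\bibitem{papadimitriou} Papadimitriou, C.H., Tsitsiklis, J.N.: The
complexity of Markov decision processes. Math. Oper. Res. 12(3) (1987)

\bibitem{poupart} Poupart, P., Vlassis, N., Hoey, J., Regan, K.: An analytic
solution to discrete Bayesian reinforcement learning. ICML (2006)

\bibitem{qiao} Qiao, D., Yin, M., Min, M., Wang, Y.-X.: Sample-efficient
reinforcement learning with loglog(T) switching cost. ICML (2022).
arXiv:2202.06385

\bibitem{steimle} Steimle, L.N., Kaufman, D.L., Denton, B.T.: Multi-model
Markov decision processes. IISE Transactions 53(10) (2021)

\bibitem{wang} Wang, T., Zhou, D., Gu, Q.: Provably efficient reinforcement
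learning with linear function approximation under adaptivity constraints.
NeurIPS (2021). arXiv:2101.02195

\end{thebibliography}
\end{document}
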